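# Recovering a Linear Complementarity Problem from One Coordinate of Its Smoothing Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural network smooth plus function of Chen and Mangasarian assigns an interior path to every linear complementarity problem (LCP) with a P-matrix. We ask whether one coordinate of this path, known exactly on an interval, determines the problem. Suppose that the matrix has order $n$, that every variable influences the observed one, and that the constant vector avoids finitely many hyperplanes. We show that no smaller P-matrix problem has the same coordinate, and we describe all P-matrix problems of order $n$ that do. They are finite in number and are classified by a signed multiset of column vectors. This gives necessary and sufficient conditions on the matrix for uniqueness up to renumbering and pivoting of the unobserved variables. When uniqueness holds, $n^2+n+1$ generically placed observations suffice. For generic P-matrix problems of order at least three, one coordinate of the central path determines the problem in the same sense, except for the scales of the unobserved variables.

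## 1 Introduction

The linear complementarity problem $(M,q)$ asks for $x,y\in R^n$ with

$$0\le x\perp y\ge 0,\qquad y=Mx+q. \tag{1}$$

Throughout, $M$ is a P-matrix, that is, its principal minors are positive. Then (1) has a unique solution $(x^*,y^*)$ [4]. Chen and Mangasarian [3] approximate (1) by

$$x=\beta\,p\Big(\frac{x-y}{\beta}\Big),\qquad y=Mx+q,\qquad\text{where } p(t)=\log(1+e^t). \tag{2}$$

The solutions $x(\beta)$, $\beta>0$, form an interior path that ends at $x^*$. In [3] this path is compared with the central path by its distance from $x^*$. Here we study the information it carries. Suppose that we see only the function $x_1(\beta)$. Can a problem with fewer variables produce it? Which problems of the same order produce it? When does it determine $M$ and $q$?

We know of no earlier treatment of these questions. The closest results concern neural networks, because $X=x/\beta$ solves $X=p((I-M)X-q/\beta)$. This is a softplus network without biases, possibly with feedback, with the scalar input $1/\beta$. Fefferman [7] proved that a generic feedforward tanh network is determined by its input-output map. Vlačić and Bölcskei [17] removed the genericity assumption for activations of tanh type. Softplus networks satisfy additional nested identities, which Yamins and Nayebi [18] note and exclude by genericity. We allow feedback and every sparsity pattern that connects the variables to the observed one, and we find all the exceptional matrices. Since (2) has no biases, our results do not contain the ones just cited.

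Several of our tools have precedents. In the variables $e^{-x_j/\beta}$, (2) is a form of Nahm's equations [19]. Moves between symmetric systems of this kind, based on the pentagon identity, are studied in [6]. Gamma function formulas such as Lemma 2.2 go back to Mellin [10], and were extended to systems in [2]. The level sets in Section 3 are translation hypersurfaces, whose multiple parametrizations were studied by Lie and Wirtinger; see [9]. The count of observations follows an argument of Sontag [12]. The central path is treated as an algebraic curve in [5].

In Section 2 we show that one path determines $x_1$ as a function of the whole vector $q$, up to a linear change of variables. In Section 3 we find a complete invariant of that function. Section 4 contains the classification, Theorem 4.1, and examples. Section 5 treats the central path.

Our notation is as follows. Scalar functions act on vectors componentwise, $e_j$ is a unit vector, and $\mathbf 1$ is the vector of ones. The indices in $H=\{2,\dots,n\}$ are called *hidden*. We put $z=z(q)=x^*-y^*$, so that $q=(-z)_+-M(z)_+$. The sigmoid function is $s(t)=1/(1+e^{-t})$. It is the derivative of $p$, and

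$$p(t)-p(-t)=t,\qquad e^{-p(-t)}=s(t),\qquad e^{-p(t)}=1-s(t). \tag{3}$$

Primes mark objects belonging to a second problem.

## 2 The Smoothing Path and the Response Function

A *system* $\mathcal A$ is a list of $n$ pairs $(a_j,b_j)$ of vectors in $R^n$. The system $\mathcal A_M$ of a matrix $M$ has $a_j=e_j$ and $b_j=-Me_j$. We call $\mathcal A$ a *P-system* if the $2^n$ determinants $\det[c_1,\dots,c_n]$, with $c_j\in\{a_j,-b_j\}$, are nonzero and have the same sign. The P-systems are exactly the images $L\mathcal A_N$ with $L$ invertible and $N$ a P-matrix. In a P-system the $2n$ vectors are nonzero and distinct, and vectors taken from different pairs are linearly independent.

For any system define

$$\Phi(t)=\sum_{j=1}^n\big(p(-t_j)a_j+p(t_j)b_j\big),\qquad t\in R^n. \tag{4}$$

**Lemma 2.1** *A system is a P-system if and only if $|\det\nabla\Phi|$ is bounded away from zero. In that case $\Phi$ is an analytic diffeomorphism of $R^n$ with a Lipschitz inverse.*

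**Proof** Column $j$ of $-\nabla\Phi$ is $(1-s(t_j))a_j+s(t_j)(-b_j)$. Hence $\det(-\nabla\Phi)$ is a convex combination of the $2^n$ determinants above, and each of them is a limit of its values. This proves the equivalence. For a P-system, $(\nabla\Phi)^{-1}$ is therefore bounded. By Hadamard's theorem [11], a $C^1$ map of $R^n$ with a bounded inverse Jacobian is a diffeomorphism. □

For a P-system let $\theta(q)$ be the first component of $\Phi^{-1}(q)$. We call $f=p\circ\theta$ the *response*. We write $f_M$ for the response of $\mathcal A_M$, so that $L\mathcal A_N$ has response $f_N\circ L^{-1}$. With $t=(x-y)/\beta$, equation (2) becomes $\Phi(t)=q/\beta$. Thus

$$x_1(\beta)=\beta f_M(q/\beta).$$

We call this function the *first coordinate* of $(M,q)$. It is analytic, so its values on any interval determine it.

Equation (2) says that $e^{-x_j/\beta}+e^{-y_j/\beta}=1$, which is symmetric in $x_j$ and $y_j$. Hence the first coordinate is unchanged by renumbering hidden variables and by principal pivots on them.

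**Definition 2.1** *Two problems are **equivalent** if they are related by these operations. A problem of order $n$ is **identifiable** if every P-matrix problem of order at most $n$ with the same first coordinate is equivalent to it.*

In terms of systems, $(N,r)$ is equivalent to $(M,q)$ when some invertible $L$ satisfies $Lr=q$ and $L\mathcal A_N=\mathcal A_M$, up to the order of the hidden pairs and the order within each of them.

The bound on the order in Definition 2.1 is needed because unrelated variables can always be appended. To exclude such variables from $(M,q)$ itself, we use the following condition.

**(C1)** *Every index can be reached from 1 in the directed graph with an arc $j\to l$ whenever $j\ne l$ and $M_{jl}\neq0$.*

If (C1) fails and $S$ is the set of reachable indices, the smaller problem $(M_{SS},q_S)$ has the same first coordinate.

The next lemma is proved in the Appendix. The Fourier transform $\hat f(u)=\int e^{-iu^Tq}f(q)\,dq$ is understood as a tempered distribution.

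**Lemma 2.2** *Let $v=-M^Tu$. On the open set where all $u_j$ and $v_j$ are nonzero,*

$$\hat f_M(u)=\frac{i^{1-n}\,T(u)}{\prod_j u_jv_j}\ \prod_{j=1}^n\frac{\Gamma(1+iu_j)\,\Gamma(1+iv_j)}{\Gamma(1+iu_j+iv_j)}, \tag{5}$$

*where $T$ is a homogeneous polynomial of degree $n-1$, possibly zero. If (C1) holds, then $T\not\equiv0$, and $f_M$ is not constant along any nonzero direction.*

We also need the form of the path near its end.

**Lemma 2.3** *Fix $M$ and a sign pattern for $z$, with zeros allowed. There is a map $\eta$, analytic near the origin, such that*

$$\Phi^{-1}(q)=z+\eta(w),\qquad w=(e^{-|z_j|})_{j:\,z_j\ne0},$$

*whenever $z=z(q)$ has this pattern and $w$ is sufficiently small.*

**Proof** Put $t=z+\eta$. If $z_j<0$, then

$$p(t_j)=\log(1+w_je^{\eta_j}),\qquad p(-t_j)=|z_j|-\eta_j+\log(1+w_je^{\eta_j}).$$

The case $z_j>0$ is symmetric, and $p(\pm t_j)=p(\pm\eta_j)$ if $z_j=0$. In $\Phi(t)-q$ the terms linear in $z$ cancel. What remains is an analytic function $\Psi(\eta,w)$ that depends only on $M$ and the pattern.

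The matrix $-\nabla_\eta\Psi(\eta,0)$ has the form $\mathrm{diag}(\mathbf 1-\sigma)+M\,\mathrm{diag}(\sigma)$ with $\sigma\in[0,1]^n$, so its inverse is uniformly bounded. By Hadamard's theorem $\Psi(\cdot,0)$ has a zero. The implicit function theorem extends this zero to an analytic solution $\eta(w)$. Since $\Phi$ is injective, the result follows. □

**Proposition 2.1** *Let $M$ satisfy (C1), and let the entries of $z(q)$ be linearly independent over the rationals. Let $(N,r)$ be a P-matrix problem of order $m\le n$ with the same first coordinate as $(M,q)$. Then $m=n$, and there is exactly one invertible $L$ with $Lr=q$ and $f_N=f_M\circ L$.*

**Proof** We have $\theta(\alpha q)=\theta'(\alpha r)$ for all $\alpha>0$. Letting $\alpha\to\infty$ in Lemma 2.3 gives $z_1'=z_1\ne0$. Put $\epsilon=-\mathrm{sign}\,z_1$.

There is an invertible $D$ such that $|z(\tilde q)|=D\tilde q$ on the open cone $\{D\tilde q>0\}$, which contains $q$. When all entries of $D\tilde q$ are large, Lemma 2.3 gives an absolutely convergent expansion

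$$p(\epsilon\theta(\tilde q))=\log\big(1+w_1e^{\epsilon\eta_1(w)}\big)=\sum_{k\in\Sigma}c_k\,e^{-k^TD\tilde q},\qquad c_k\ne0, \tag{6}$$

where $\Sigma$ is a set of nonnegative integer vectors. This set spans $R^n$. Otherwise $f_M$ would be constant along some direction on an open set, and hence everywhere, contrary to Lemma 2.2.

Let $\zeta=Dq$, and let $\zeta'$ list the nonzero $|z'_j|$. Expanding the second problem in the same way, we get

$$\sum_k c_ke^{-\alpha k^T\zeta}=\sum_{k'}c'_{k'}e^{-\alpha k'^T\zeta'}$$

for large $\alpha$. On each side only finitely many exponents lie below any bound, so the coefficients agree once equal exponents are collected. The numbers $k^T\zeta$ are distinct, so each of them occurs on the right. Therefore the rational span of the entries of $\zeta'$ contains that of $\zeta$, which has dimension $n$.

It follows that $m=n$, that no $z'_j$ vanishes, and that $\zeta'=E\zeta$ for an invertible rational matrix $E$. The two series then correspond term by term through $k=E^Tk'$. Let $D'$ be the analogue of $D$, and put $L=D^{-1}E^{-1}D'$. Then $Lr=q$, and (6) gives $f_N=f_M\circ L$ near $\alpha r$ for large $\alpha$. By analyticity this holds on $R^n$.

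Two such matrices differ by a matrix $Q$ with $Qq=q$ and $f_M\circ Q=f_M$. Differentiating this identity at $\alpha q$ and using (6) gives

$$\sum_k c_k\,e^{-\alpha k^T\zeta}\,k^TD(Q-I)=0.$$

Hence $k^TD(Q-I)=0$ for every $k\in\Sigma$, and $Q=I$. □

## 3 The Signature

We now decide when two systems have the same response. Write $[c]$ for a formal symbol attached to the vector $c$.

**Definition 3.1** *The **signature** of a system is the formal sum*

$$\chi=\sum_{j\in H}\big([a_j]+[b_j]-[a_j+b_j]\big).$$

For $\mathcal A_M$, the hidden columns of $I$ and $-M$ are counted positively, and those of $I-M$ negatively. The signature does not record the pairing, and its terms may cancel.

**Proposition 3.1** *Let $M$ satisfy (C1). A P-system $\mathcal A'$ with response $f_M$ has the same first pair and the same signature as $\mathcal A_M$.*

**Proof** By (4), the level set $\{\theta=\tau\}$ equals $p(-\tau)a_1+p(\tau)b_1+\mathcal S$, where the set $\mathcal S$ does not depend on $\tau$. The same holds for $\mathcal A'$. Hence $\mathcal S'=\mathcal S+h(\tau)$ for all $\tau$, where

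$$h(\tau)=p(-\tau)(a_1-a_1')+p(\tau)(b_1-b_1').$$

Translation by $h(\tau)-h(\tau_0)$ therefore preserves $\mathcal S$, and so preserves $f_M$. Differentiating in $\tau$ shows that $f_M$ is constant along $dh/d\tau$. By Lemma 2.2, $dh/d\tau\equiv0$. Thus $a_1=a_1'$ and $b_1=b_1'$.

Write $\chi-\chi'=\sum_c m_c[c]$ and $\mathcal A'=L\mathcal A_N$. Then $\hat f_M(u)=|\det L|\,\hat f_N(L^Tu)$. Apply (5) to both sides along a ray $u=\lambda u_0$. Choose $u_0$ off the excluded hyperplanes, with $T(u_0)\ne0$, and so that the numbers $\gamma_c=c^Tu_0$ are distinct and nonzero for the vectors $c\ne0$ with $m_c\ne0$. The two rational factors are homogeneous of the same degree. Consequently

$$\prod_{c\ne0}\Gamma(1+\gamma_c\omega)^{m_c}$$

is constant for $\omega=i\lambda$, $\lambda>0$, and hence is constant as a meromorphic function of $\omega$.

Suppose that this product has a factor with $m_c\ne0$, and take one with the largest $|\gamma_c|$. At $\omega=-1/\gamma_c$ this factor has a pole or a zero, while all the other gamma functions have positive arguments. This is a contradiction. So $m_c=0$ for $c\ne0$. The coefficients of each signature add up to $n-1$, so $m_0=0$ as well. □

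The converse is proved by reversing time in a Markov chain.

**Proposition 3.2** *Let $\mathcal A$ be a P-system, and let $\mathcal A'$ be any system in $R^n$ with the same first pair and signature. Then $\mathcal A'$ is a P-system with the same response. There are only finitely many such $\mathcal A'$.*

**Proof** We build a directed graph whose arcs $e$ carry vector labels $\ell_e$. For each $j\in H$ take two vertices:

- a *split*, with one incoming slot labeled $a_j+b_j$ and two outgoing slots labeled $a_j$ and $b_j$;
- a *merge*, with two incoming slots labeled $a_j'$ and $b_j'$ and one outgoing slot labeled $a_j'+b_j'$.

Equality of the signatures says that the outgoing and incoming labels form the same multiset. Match the slots by arcs that respect the labels. At each vertex the incoming and outgoing labels have the same sum.

We claim that no arc joins two different strongly connected components. Otherwise some component $C$ has arcs leaving it and none entering it. The labels of the leaving arcs then add up to zero. Every vertex has an incoming arc, so $C$ contains a cycle, and every vertex of $C$ has an outgoing arc inside $C$. Hence the leaving arcs start at distinct splits. Their labels come from different pairs of $\mathcal A$ and are linearly independent. This contradiction proves the claim.

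Given $t\in R^n$, consider the Markov chain that leaves split $j$ along the arc $a_j$ with probability $s(t_j)$, and along the arc $b_j$ otherwise. It leaves a merge by its only arc. By the claim, the chain has a positive stationary flow $(\phi_e)$, unique up to one factor on each component. Define $t'=\rho(t)$ as follows. Let $t_1'=t_1$. For $j\in H$, let $t_j'$ be the logarithm of the ratio of the flows entering merge $j$ along $a_j'$ and along $b_j'$.

For a vertex $V$ put

$$\Delta_V=\sum_{e\text{ into }V}\ell_e\log\phi_e-\sum_{e\text{ out of }V}\ell_e\log\phi_e .$$

By (3) and conservation of flow, $\Delta_V$ equals $p(-t_j)a_j+p(t_j)b_j$ at split $j$. At merge $j$ it equals $-p(-t_j')a_j'-p(t_j')b_j'$. Each arc contributes twice to $\sum_V\Delta_V$, with opposite signs. Therefore

$$\Phi'(\rho(t))=\Phi(t). \tag{7}$$

The map $\rho$ is onto. Indeed, the same construction on the reversed graph gives a positive conserved flow with any prescribed ratios at the merges. This flow is stationary for the chain defined by its own ratios at the splits.

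Moreover, $\nabla\rho$ is bounded. By the Markov chain tree theorem [1], the stationary weight of a state of an irreducible chain is proportional to the sum, over spanning trees directed toward it, of the products of the transition probabilities. So each $\phi_e$ can be taken to be a polynomial with nonnegative coefficients in the numbers $s(\pm t_j)$. The logarithmic derivatives of these numbers are bounded by 1.

It now follows from (7) that $|\det\nabla\Phi'|$ is bounded away from zero. By Lemma 2.1, $\mathcal A'$ is a P-system. Since $t_1'=t_1$, the responses agree.

Finally, no cycle consists only of merges, because it would be a component with arcs entering it. Tracing arcs backward through merges therefore expresses each hidden vector of $\mathcal A'$ as the sum of a subset of the hidden vectors of $\mathcal A$. This leaves finitely many possibilities. □

It remains to say when the signature determines the pairs. Consider the following conditions.

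**(C2)** *No hidden column of $I-M$ equals a hidden column of $I$ or of $-M$.*

**(C3)** *The pairs $\{e_j,-Me_j\}$, $j\in H$, are the only partition of these $2n-2$ vectors into pairs whose sums, with multiplicity, are the hidden columns of $I-M$.*

**Lemma 3.1** *The hidden pairs of $\mathcal A_M$ are the only family of $n-1$ unordered pairs with their signature if and only if (C2) and (C3) hold.*

**Proof** Under (C2) the signature has $2n-2$ positive terms. Any family with this signature then has the same vectors and the same sums, and (C3) forces the same pairs.

If (C3) fails, there is a second family by definition. If (C2) fails, two hidden pairs have the form $\{a,b\}$ and $\{a+b,c\}$. Replace them by $\{b,c\}$ and $\{a,b+c\}$. Both choices contribute $[a]+[b]+[c]-[a+b+c]$. The vectors of a P-system are distinct, so $\{b,c\}$ is not one of the original pairs. □

## 4 Identifiable Problems

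Rational independence excludes all rational data when $n\ge2$, so we replace it by a finite condition. Call $(M,q)$ *$K$-nonresonant* if

$$k^Tz(q)\ne0\quad\text{for all integer vectors $k$ with } 0<\|k\|_\infty\le K.$$

The map $q\mapsto z(q)$ is a piecewise linear homeomorphism. For fixed $M$, the excluded vectors $q$ therefore lie in finitely many hyperplanes.

A set is *definable* if it is described by a first-order formula over the reals using arithmetic, order and the exponential function. We use two facts.

- A definable set is a finite union of connected analytic submanifolds [16].
- A definable map does not increase dimension, and it preserves dimension if its fibers are finite [15, Chapter 4].

**Theorem 4.1** *For each $n$ there is an integer $K=K(n)$ with the following property. Let $M$ be a P-matrix of order $n$ satisfying (C1), and let $(M,q)$ be $K$-nonresonant.*

*(1) A P-matrix problem $(N,r)$ of order $m\le n$ has the same first coordinate as $(M,q)$ if and only if $m=n$ and some invertible linear map carries $r$, the first pair of $\mathcal A_N$ and its signature to $q$, the first pair of $\mathcal A_M$ and its signature.*

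*(2) There are finitely many such problems.*

*(3) The problem $(M,q)$ is identifiable if and only if (C2) and (C3) hold.*

**Proof** Suppose first that the entries of $z$ are rationally independent. Part (1) follows from Propositions 2.1, 3.1 and 3.2. If (C2) and (C3) hold, part (1) and Lemma 3.1 show that $(M,q)$ is identifiable.

If one of them fails, Lemma 3.1 and Proposition 3.2 give a P-system $L\mathcal A_N$ with response $f_M$ and a different family of hidden pairs. The problem $(N,L^{-1}q)$ has the same first coordinate as $(M,q)$. By the uniqueness in Proposition 2.1, an equivalence between them would have to be given by $L$. This is impossible because the hidden pairs differ. So (3) holds.

Now parametrize problems by $(M,z)$. Let $\mathcal E$ be the set of pairs for which $M$ is a P-matrix satisfying (C1) and either (1) or (3) fails. This set is definable: the path is defined by (2), and equivalence and equality of signatures are semialgebraic conditions. We have just shown that $\mathcal E$ lies in the countable union of the hyperplanes $k^Tz=0$, with $k$ a nonzero integer vector.

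Write $\mathcal E$ as a finite union of connected analytic submanifolds. On each of them, Baire's theorem gives one $k$ for which $k^Tz$ vanishes on a nonempty open subset, and hence on the whole submanifold. Let $K$ bound these finitely many vectors $k$. Then (1) and (3) hold for every $K$-nonresonant problem.

Part (2) follows from (1) and Proposition 3.2, since $(N,r)$ is determined by $L\mathcal A_N$ and $q$. □

The proof gives no explicit value for $K(n)$. The conditions on $M$, however, are often easy to check.

**Corollary 4.1** *Let $M$ be a P-matrix satisfying (C1), with $x^TMx\ne1$ for all $x\in\{-1,0,1\}^n$. Then $(M,q)$ is identifiable for all $q$ outside finitely many hyperplanes.*

**Proof** If (C2) or (C3) fails, some $a_j+b_j$ equals one vector of the system, or the sum of two vectors from different pairs. These vectors lie outside pair $j$, because all $2n$ vectors are nonzero and distinct. The relation has the form $y-Mx=0$, with entries in $\{-1,0,1\}$, $x_j=y_j=1$, and $x_ly_l=0$ for $l\ne j$. Hence $x^TMx=1$. □

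The corollary covers every irreducible symmetric positive definite integer matrix with an even diagonal. One example is the five-point Laplacian of the obstacle problem on a connected grid, observed at any single node. For an arbitrary P-matrix satisfying (C1), it covers all but finitely many positive multiples.

We next show that finitely many observations suffice.

**Theorem 4.2** *Let $(M,q)$ be identifiable and let $k=n^2+n+1$. For almost all positive $\beta_1,\dots,\beta_k$, every P-matrix problem of order at most $n$ with the same values $x_1(\beta_1),\dots,x_1(\beta_k)$ is equivalent to $(M,q)$.*

*For any fixed set of fewer than $n^2+n$ values of $\beta$, almost every P-matrix problem of order $n$ shares its observations with infinitely many inequivalent problems.*

**Proof** Fix $m\le n$. Consider the tuples $(N,r,\beta_1,\dots,\beta_k)$ such that $(N,r)$ has order $m$ and its first coordinate agrees with $x_1$ at every $\beta_i$, but not identically. For fixed $(N,r)$ the points of agreement form a discrete definable set, which is finite. So the set of tuples has dimension at most $n^2+n<k$. Its projection on $R^k$ has measure zero, which proves the first statement.

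For the second, consider the definable map from problems to their observations. The union of its finite fibers has dimension less than $n^2+n$. Each equivalence class is finite, so the statement follows. □

The following examples show that (C2), (C3) and nonresonance each exclude actual coincidences.

**Example 4.1 Failure of (C2)**
Let

$$M=\begin{bmatrix}2&1&1\\1&1&1\\1&1&2\end{bmatrix},\qquad N=\begin{bmatrix}2&1&0\\1&2&-1\\0&-1&1\end{bmatrix},\qquad r=\begin{bmatrix}q_1\\q_3\\q_2-q_3\end{bmatrix}.$$

Both matrices are symmetric positive definite, and $e_3-Me_3=-Me_2$. The map $Lr=(r_1,r_2+r_3,r_2)$ matches the first pairs and the signatures. Thus $(M,q)$ and $(N,r)$ have the same first coordinate for every $q$.

**Example 4.2 Failure of (C3) Alone**
The P-matrix

$$M=\begin{bmatrix}1&1&1&1\\0&1&1&0\\0&0&1&1\\0&1&0&1\end{bmatrix}$$

satisfies (C1) and (C2). Its hidden pairs are $\{e_2,e_3-\mathbf 1\}$, $\{e_3,e_4-\mathbf 1\}$ and $\{e_4,e_2-\mathbf 1\}$. Exchanging coordinates 3 and 4 changes these pairs, but preserves the first pair and the signature. Hence $x_1(\beta)$ is unchanged when $q_3$ and $q_4$ are exchanged, although this exchange is not a symmetry of $M$.

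**Example 4.3 Resonance**
Let

$$M=\begin{bmatrix}2&-1&-1\\-1&2&0\\-1&0&2\end{bmatrix},\qquad N=\begin{bmatrix}2&-2\\-1&2\end{bmatrix}.$$

Corollary 4.1 applies to $M$. But if $q_2=q_3$, then $x_2\equiv x_3$, and the smaller problem $(N,(q_1,q_2))$ has the same first coordinate.

## 5 Comparison with the Central Path

The answer depends on the smoothing function. For the Zang function [3, Example 2.4], the path of a strictly complementary problem is constant for small $\beta$. That part of the first coordinate reveals only $x_1^*$.

The Chen-Harker-Kanzow-Smale function [3, Example 2.2] gives the central path $x_jy_j=\mu$, where $\mu=\beta^2$. Its first coordinate is unchanged by the rescalings

$$(x_j,y_j)\mapsto(c_jx_j,\ y_j/c_j),\qquad c_j>0,\quad j\in H. \tag{8}$$

For generic data, these are the only additional ambiguity.

We use the following standard facts [8, Exercise II.8.4]. A smooth complete intersection curve in complex projective space is irreducible, its homogeneous ideal is generated by its defining equations, and every section of $\mathcal O(1)$ on it is a linear form.

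**Theorem 5.1** *Let $n\ge3$. For P-matrix problems $(M,q)$ outside a proper algebraic subset of $R^{n^2+n}$, the following holds. Every P-matrix problem of order at most $n$ whose central path has the same first coordinate on an interval is equivalent to a rescaling (8) of $(M,q)$.*

**Proof** Use homogeneous coordinates $(x,\tau)$ and put $y=Mx+\tau q$. Let $C$ be the complex projective set $x_1y_1=\dots=x_ny_n$. We impose three conditions, each of which holds on a nonempty Zariski open set.

(i) *$C$ is a smooth complete intersection.* This holds for $M=I$ when the $q_j^2$ are distinct. Indeed, $x_jy_j=\xi_j^2-\tau^2q_j^2/4$ with $\xi_j=x_j+\tau q_j/2$. At a singular point two of the $\xi_j$ would vanish, which forces $\tau=0$ and then $x=0$.

(ii) *$x_1-y_1$ takes distinct values at the $2^n$ complementary basic solutions, feasible or not.* This holds for generic $q$ if $M$ is the identity with its first row replaced by $(2,-1,\dots,-1)$.

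(iii) *All $q_i$ are nonzero. With $B_{ij}=M_{ij}/q_i$ and $g_{ij}=B_{ii}-B_{ji}$, we have $B_{ik}\ne B_{jk}$ for distinct $i,j,k$, and $g_{12}g_{23}g_{31}+g_{21}g_{32}g_{13}\ne0$.* The last expression is nonzero for $M=I$.

The curve $C$ has degree $2^{n-1}$, so the function $\mu=x_1y_1/\tau^2$ has degree at most $2^n$ on it. It vanishes at the $2^n$ basic solutions. By (ii), in the chart $\tau=1$ the function field of $C$ is $\mathbb C(\mu,x_1)$, and it has degree $2^n$ over $\mathbb C(\mu)$.

Let $(x',y')$ be the central path of a second problem $(N,r)$ of order $m\le n$, with $x_1'=x_1$ and hence $y_1'=y_1$. The forms $x_j'(Nx')_j$ have no common nonzero complex root, because the principal minors of $N$ are nonzero. By Bézout's theorem, $\mathbb C(\mu,x')$ has degree at most $2^m$ over $\mathbb C(\mu)$. It contains $x_1$. Therefore $m=n$, and the $x_j'$ and $y_j'$ are rational functions on $C$.

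The absence of common roots also gives $\|x'\|^2\le\text{const}\,(1+|\mu|)$ for all complex solutions. So $\tau x_j'$ and $\tau y_j'$ are sections of $\mathcal O(1)$, that is, linear forms. We again denote them by $x_j'$ and $y_j'$. For each $l$, the quadric $x_l'y_l'-x_1y_1$ vanishes on $C$. Hence, as polynomials,

$$x_l'y_l'=\sum_i\lambda_ix_iy_i=x^T\Lambda Mx+\tau\,q^T\Lambda x,\qquad \Lambda=\mathrm{diag}(\lambda),\quad\sum_i\lambda_i=1.$$

There is no $\tau^2$ term, so one factor on the left is a multiple of $q^T\Lambda x$. Thus $x^T\Lambda Mx$ vanishes on the hyperplane $q^T\Lambda x=0$.

Suppose that $\lambda_i\lambda_j\ne0$ for some $i\ne j$, and put $\nu_i=1/(\lambda_iq_i)$. Evaluating at $\nu_ie_i-\nu_je_j$ gives

$$g_{ij}\nu_i+g_{ji}\nu_j=0. \tag{9}$$

If some $\lambda_k=0$, we may add $e_k$ to this vector, and we obtain $B_{ik}=B_{jk}$. If no $\lambda_k$ vanishes, (9) for the pairs $(1,2)$, $(2,3)$ and $(3,1)$ gives $g_{12}g_{23}g_{31}=-g_{21}g_{32}g_{13}$. Both conclusions contradict (iii).

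So $x_l'y_l'=x_iy_i$ for some $i=i(l)$, with $i(1)=1$. By unique factorization, $(x_l',y_l')$ is a rescaling of $(x_i,y_i)$ or of $(y_i,x_i)$. The factor is positive because both paths are positive.

If some $i$ were not of the form $i(l)$, two basic solutions whose bases differ only at $i$ would give the same $(x',y')$, contrary to (ii). Hence $l\mapsto i(l)$ is a permutation. The linear relation $y'=Nx'+\tau r$ holds on $C$, and therefore holds identically. This is the required equivalence. □

## 6 Conclusion

For a nonresonant P-matrix problem satisfying (C1), one coordinate of the Chen-Mangasarian path determines the least order of a P-matrix problem that produces it. At that order it determines exactly the constant vector, the first pair and the signature, up to a common linear map. These are uniqueness results for exact observations, and they do not provide a numerically stable reconstruction. An explicit bound for $K(n)$, and an extension to linear programs, whose matrices are not P-matrices, remain open.

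## Appendix

**Proof of Lemma 2.2** Write $s_j=s(t_j)$ and

$$J=-\nabla\Phi=\mathrm{diag}(\mathbf 1-s)+M\,\mathrm{diag}(s).$$

By Cramer's rule, the bounded function $\partial f_M/\partial q_1$ equals $-s_1\det J_{HH}/\det J$, where

$$\det J_{HH}=\sum_{S\subseteq H}\det M_{SS}\prod_{j\in S}s_j\prod_{j\in H\setminus S}(1-s_j).$$

Let $\psi$ be smooth, with compact support in the set where all $u_j$ and $v_j$ are nonzero. The substitution $q=\Phi(t)$ gives the absolutely convergent integral

$$\int\frac{\partial f_M}{\partial q_1}\,\hat\psi\,dq=-\int\hat\psi(\Phi(t))\,s_1\det J_{HH}\,dt.$$

Insert the factor $\prod_j(s_j(1-s_j))^\delta$ on the right, with $\delta>0$. By dominated convergence, the original integral is recovered as $\delta\to0$. For $\delta>0$ we may write out $\hat\psi$ and integrate first in $t$. We use

$$e^{-iu^T\Phi(t)}=\prod_js_j^{iu_j}(1-s_j)^{iv_j},\qquad \int_{R}s^\lambda(1-s)^\nu dt=\frac{\Gamma(\lambda)\Gamma(\nu)}{\Gamma(\lambda+\nu)}\quad(\mathrm{Re}\,\lambda,\ \mathrm{Re}\,\nu>0).$$

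Let $G_j$ be the $j$th gamma quotient in (5). As $\delta\to0$, an index carrying the factor $s_j$ contributes $G_j/(iv_j)$, and an index carrying $1-s_j$ contributes $G_j/(iu_j)$. The convergence is uniform on the support of $\psi$. Hence

$$iu_1\hat f_M(u)=-\frac{u_1T(u)}{i^n\prod_ju_jv_j}\prod_jG_j,\qquad T(u)=\det\big(\mathrm{diag}(v)+\mathrm{diag}(u)M\big)_{HH}.$$

This is (5).

The matrix $\mathrm{diag}(v)+\mathrm{diag}(u)M$ has zero column sums. By the directed matrix-tree theorem [13, 14],

$$T(u)=\sum_{\mathcal T}\ \prod_{(j\to l)\in\mathcal T}(-u_jM_{jl}),$$

where $\mathcal T$ runs over the spanning trees directed away from 1. Under (C1), renumber the hidden indices so that each $l>1$ receives an arc from a smaller index. Put $u_j=\varepsilon^j$. The tree in which each $l>1$ uses its smallest predecessor gives the only term of lowest order in $\varepsilon$. Thus $T\not\equiv0$.

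Finally, if $f_M$ is constant along $h$, then $(h^Tu)\hat f_M=0$. By (5), $\hat f_M$ is nonzero on an open set, so $h=0$. □
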